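# Block Clustering by DC Programming with an Absolute Exact Penalty Constant

Claude

*Autonomous unpublished manuscript*

We reformulate least-squares block clustering as the minimization of a convex quadratic function plus a concave penalty, over a convex set of polynomial size. Any fixed penalty parameter above 9/2 gives an exact reformulation, whatever the data, the dimensions, and the numbers of clusters. No parameter below 1/2 does. The penalty function never exceeds twice the convex part, so the DC algorithm (DCA) comes within a constant factor of the global optimum at its first iteration. We also determine the sharp penalty thresholds for the earlier formulation of Le, Le Thi, Pham Dinh, and Huynh.

## 1 Introduction

Block clustering partitions the rows and the columns of a data matrix so that each resulting block is nearly constant. Let \(X\in\mathbb R^{n\times m}\), \(1\le K\le n\), and \(1\le L\le m\). The unknowns are:

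- A binary \(n\times K\) matrix \(P\), with a single 1 in each row and no zero column
- A binary \(m\times L\) matrix \(Q\) with the same properties
- A real \(K\times L\) matrix \(V\) of block prototypes

With the Frobenius norm and inner product, the problem is
\[
f^*:=\min_{P,Q,V}\|X-PVQ^T\|^2. \tag{1.1}
\]
The orthogonal projection \(\Pi_P=P(P^TP)^{-1}P^T\) is called a partition matrix. For given \(P\) and \(Q\), the best fit is \(\Pi_PX\Pi_Q\), with error
\[
f(P,Q):=\|X\|^2-\|\Pi_PX\Pi_Q\|^2. \tag{1.2}
\]
The case \(L=m\) is the NP-hard K-means problem.

Le, Le Thi, Pham Dinh, and Huynh (2013) showed that problem 1.1 is equivalent to a continuous difference of convex functions (DC) program. They relax the memberships to simplices and apply the exact penalty principle of Le Thi, Pham Dinh, and Huynh (2012). Their theorem requires the integrality penalty to have a weight exceeding
\[
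16\,\|X\|^2\max\{nK,mL\}\,\max\{n,m\}^{3/2}. \tag{1.3}
\]
It concerns global minimizers and gives no bound on the value reached by DCA.

Exact penalties have since been developed for orthogonality constraints (Jiang, Meng, Wen, & Chen, 2023). For K-means, Xu, Jiang, Zhang, Liu, and So (2026) obtain a DC penalty on a manifold that is exact above \(8K^2\sqrt n\,\|X\|_2^2\). These thresholds come from multiplying a Lipschitz constant by an error bound, and the problem being penalized is already nonconvex. Convex relaxations of K-means (Peng & Wei, 2007; Awasthi et al., 2015) are tractable, but they are tight only for favorable data.

The purpose of this letter is to make a convex relaxation of problem 1.1 exact with a penalty of the same order as its objective. For each fixed integer \(t\ge1\), we construct a convex set of polynomial size, a convex quadratic \(g\), and a concave quadratic \(\varphi\) such that \(0\le\varphi\le2g\) on that set and
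\[
\min\,(g+\gamma\varphi)=f^*\qquad\text{for every }\gamma>\tfrac92+\tfrac1t .
\]
The minimizers yield exactly the optimal fits. Because \(\varphi\le 2g\), the absolute constant is not an effect of scaling.

The resulting DCA has an approximation factor arbitrarily close to 10. We do not claim a better factor for problem 1.1 itself. Clustering rows and columns separately doubles the factor of a K-means algorithm (Puolamäki, Hanhijärvi, & Garriga, 2008; Anagnostopoulos, Dasgupta, & Kumar, 2012), which gives about 7.39 with the algorithm of Anand et al. (2026). Our improvement concerns the exact reformulation.

Section 2 proves the equivalence, and section 3 develops the DCA. Section 4 gives a lower bound on the parameter and the sharp thresholds for the earlier formulation. Section 5 concludes. The appendix treats a simpler convex set at the price of a larger constant.

## 2 A Continuous Formulation Built on a Convex Relaxation

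Write \([n]=\{1,\dots,n\}\), fix \(t\ge1\), and call the elements \(r=(r_1,\dots,r_t)\) of \(\Lambda=[n]^t\) labels. An *assignment* is a pair \((A,o)\), with \(A=(a_{ir})_{i\in[n],r\in\Lambda}\) and \(o\in\mathbb R^\Lambda\), such that
\[
0\le a_{ir}\le o_r\le1,\qquad \sum_r a_{ir}=1 .
\]
Let \(\Omega(n,K)\) consist of the symmetric positive semidefinite \(n\times n\) matrices \(Z\) of trace \(K\) for which some assignment satisfies the following conditions:

- **C1.** \(\sum_r o_r=K\).
- **C2.** The number \(a_{ir}\) is invariant under permutations of \((i,r_1,\dots,r_t)\), and \(z_{ij}=\sum_{r:\,r_1=j}a_{ir}\).
- **C3.** For each \(j\in[n]\), one has \((A,o)=\sum_{u\in\Lambda}a_{ju}\,(A^{ju},o^{ju})\), where each \((A^{ju},o^{ju})\) is an assignment with \(o^{ju}_u=1\).

The matrix variable is that of Peng and Wei (2007). Representing a cluster by a small sample goes back to Inaba, Katoh, and Imai (1994). Condition C3 is a disjunctive lifting in the manner of Balas, Ceria, and Cornuéjols (1993).

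**Lemma 1.** *The set \(\Omega(n,K)\) is convex and compact and contains every \(\Pi_P\). It is described by one semidefinite constraint and \(O(n^{2t+2})\) variables and linear constraints. Each \(Z\in\Omega(n,K)\) is doubly stochastic and satisfies \(0\preceq Z\preceq I\). The orthogonal projection \(Z_1\) onto \(\ker(I-Z)\) is a partition matrix with at most \(K\) clusters.*

**Proof.** Condition C3 is linear in the bounded variables \(a_{ju}A^{ju}\) and \(a_{ju}o^{ju}\). This gives convexity, compactness, and the size.

Given \(P\), draw for each cluster \(C\) an independent uniform label in \(C^t\). Let \(a_{ir}\) be the probability that the cluster of \(i\) receives \(r\), and let \(o_r\) be the probability that \(r\) is drawn. Conditions C1 and C2 hold with \(Z=\Pi_P\). Conditioning on the label of the cluster of \(j\) gives C3.

By C2, every \(Z\) is doubly stochastic, so
\[
v^T(I-Z)v=\tfrac12\sum_{i,j}z_{ij}(v_i-v_j)^2 .
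\]
Hence \(Z\preceq I\), and \(\ker(I-Z)\) is spanned by the indicators of the connected components of the support of \(Z\). There are at most \(\operatorname{Tr}Z=K\) of them. ∎

For \((Z,W)\) in \(\Omega:=\Omega(n,K)\times\Omega(m,L)\), define
\[
\begin{aligned}
\sigma(Z,W)&:=\langle X,(I-Z)X\rangle+\langle X,X(I-W)\rangle,\\
g(Z,W)&:=\tfrac12\sigma(Z,W)+\tfrac12\|ZX-XW\|^2,\\
\varphi(Z,W)&:=\langle X,(Z-Z^2)X\rangle+\langle X,X(W-W^2)\rangle .
\end{aligned}
\]
The function \(\sigma\) is affine, \(g\) is convex, and \(\varphi\) is concave. Lemma 1 and a direct expansion give
\[
0\le\varphi\le\sigma\le2g,\qquad g+\tfrac12\varphi=\|X\|^2-\langle ZX,XW\rangle. \tag{2.1}
\]
In particular,
\[
\varphi(\Pi_P,\Pi_Q)=0,\qquad g(\Pi_P,\Pi_Q)=f(P,Q). \tag{2.2}
\]
We now show, in three steps, that every point of \(\Omega\) can be rounded at a cost proportional to \(\varphi\).

**Step 1. A Bound for Centers That Are Stable under Swaps.** Let \(Y\) have rows \(y_1,\dots,y_n\), and let \((c_r)_{r\in\Lambda}\) be points of the same space. The cost of centers \(s_1,\dots,s_K\) is \(\sum_i\min_k\|y_i-s_k\|^2\). For \(\eta\ge0\), call the centers *\(\eta\)-stable* if replacing any one \(s_k\) by any \(c_r\) lowers the cost by at most \(\eta\).

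Assign each index to a nearest center, which gives cells \(T_1,\dots,T_K\), possibly empty. Let \(S\) be the matrix whose row \(S_i\) is the center assigned to \(i\).

For a genuine partition, the next inequality is a form of the single-swap analysis of Arya et al. (2004), Kanungo et al. (2004), and Gupta and Tangwongsan (2008). We need it for fractional \(Z\).

**Lemma 2.** *Let \(K\ge2\), let \(Z\in\Omega(n,K)\) have assignment \((A,o)\), and let the centers be \(\eta\)-stable. Then*
\[
\|Y-S\|^2\le\sum_{i,r}a_{ir}\|y_i-c_r\|^2+4\langle S,(I-Z)Y\rangle+K\eta. \tag{2.3}
\]

**Proof.** For \(i\in T_k\), put \(D_i=\|y_i-s_k\|^2\) and \(\delta_i=\min_{l\ne k}\|y_i-s_l\|^2-D_i\ge0\). Set
\[
\lambda=\min_k\sum_{i\in T_k}\delta_i,\qquad b_r(w)=\sum_iw_i\big(D_i-\|y_i-c_r\|^2\big).
\]
Let \(w\in[0,\omega]^n\) with \(\omega>0\), and replace \(s_k\) by \(c_r\). The new cost is at most the cost of sending a fraction \(w_i/\omega\) of each point to \(c_r\) and the rest to its nearest surviving center. Stability therefore gives, for every \(k\),
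\[
b_r(w)\le\sum_{i\in T_k}(\omega-w_i)\delta_i+\omega\eta. \tag{2.4}
\]
Choosing the cell that defines \(\lambda\), we obtain
\[
b_r(w)\le\omega(\lambda+\eta). \tag{2.5}
\]
Both inequalities are trivial for \(\omega=0\).

Fix \(k\) and let \(\Lambda_k=\{r:r_1\in T_k\}\). For an arbitrary assignment, consider the following quantities, all linear in that assignment:
\[
B=\sum_{r\in\Lambda_k}b_r(a_{\cdot r}),\quad
\mu=\sum_{r\in\Lambda_k}o_r,\quad
e_i=\sum_{r\notin\Lambda_k}a_{ir},\quad
E=\sum_{i\in T_k}\delta_ie_i .
\]
Inequality 2.5 gives \(B\le\mu(\lambda+\eta)\). Also \(e_i\ge\max\{0,1-\mu\}\), so \(E\ge\lambda(1-\mu)\). Thus every assignment satisfies
\[
B\le2\lambda(\mu-1)+E+\eta\mu+\lambda. \tag{2.6}
\]

We claim that the last term can be dropped if \(o_u=1\) for some \(u\in\Lambda_k\). When \(\mu\ge2\), this follows from \(B\le\mu(\lambda+\eta)\). When \(1\le\mu<2\), put \(\omega=2-\mu\) and \(w_i=\min\{a_{iu},\omega\}\). The other labels of \(\Lambda_k\) have total weight \(\mu-1\), so \(a_{iu}\ge\omega-e_i\). Hence
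\[
\omega-w_i\le e_i,\qquad 0\le a_{iu}-w_i\le\mu-1 .
\]
Apply inequality 2.4 to \(b_u(w)\). Apply inequality 2.5 to \(b_u(a_{\cdot u}-w)\) and to the other labels. The sum is
\[
B\le E+\omega\eta+2(\mu-1)(\lambda+\eta)=2\lambda(\mu-1)+E+\eta\mu,
\]
which proves the claim.

Now take the assignment of \(Z\), and average these bounds over its decomposition C3 for an index \(j\). The terms with \(u\notin\Lambda_k\) have total weight \(e_j\), so
\[
B\le2\lambda(\mu-1)+E+\eta\mu+\lambda e_j .
\]
If \(T_k\) is nonempty, choose \(j\in T_k\) with \(e_j\) smallest, so that \(\lambda e_j\le E\). If \(T_k\) is empty, then \(\lambda=0\). Restoring the index \(k\), we have in both cases
\[
B_k\le2\lambda(\mu_k-1)+2E_k+\eta\mu_k .
\]
By C1, \(\sum_k\mu_k=K\). Summing over \(k\) therefore gives
\[
\|Y-S\|^2-\sum_{i,r}a_{ir}\|y_i-c_r\|^2\le2\sum_kE_k+K\eta .
\]
Finally, C2 gives \(e_i=\sum_{j\notin T_k}z_{ij}\). Since \(Z\) is doubly stochastic,
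\[
\sum_kE_k\le\sum_{i,j}z_{ij}\big(\|y_i-S_j\|^2-\|y_i-S_i\|^2\big)=2\langle S,(I-Z)Y\rangle. \tag{2.7}
\]
Inequality 2.3 follows. ∎

**Step 2. Rounding in One Mode.** We absorb the inner product in inequality 2.3, without loss, by clustering a resolvent transform of the data. Running local search on a modified objective is an established device (see, e.g., Khanna, Motwani, Sudan, & Vazirani, 1998). Here the modification is dictated by \(Z\). Put \(\beta=4+1/t\).

**Lemma 3.** *For every \(Z\in\Omega(n,K)\) and every matrix \(Y\) with \(n\) rows, there is a feasible \(P\) such that*
\[
\|\Pi_PY\|^2\ge\langle Y,ZY\rangle-\beta\langle Y,(Z-Z^2)Y\rangle. \tag{2.8}
\]
*For fixed \(t\), a matrix \(P\) satisfying this up to an error \(\epsilon\langle Y,(I-Z)Y\rangle\) can be found with a number of arithmetic operations polynomial in the dimensions and \(1/\epsilon\).*

**Proof.** If \(K=1\), then \(Z=Z_1\) is a partition matrix and there is nothing to prove. Otherwise, put
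\[
N=I-Z,\qquad \hat Y=(I+2N)^{-1}Y,\qquad c_r=\frac1t\sum_{h=1}^t(Z\hat Y)_{r_h}.
\]
By C2, each two-index marginal of \(A\) equals \(Z\), and each one-index marginal is identically 1. Therefore
\[
\sum_{i,r}a_{ir}\|\hat y_i-c_r\|^2
=\|\hat Y\|^2-\big(2-\tfrac1t\big)\|Z\hat Y\|^2+\big(1-\tfrac1t\big)\langle\hat Y,Z^3\hat Y\rangle .
\]
Take \(\eta\)-stable centers for \(\hat Y\) and apply lemma 2. After canceling \(\|\hat Y\|^2\) and using \((I+2N)\hat Y=Y\), we find
\[
2\langle S,Y\rangle-\|S\|^2\ge
\big\langle Y,\;Z^2\big(I+(1-\tfrac1t)N\big)(I+2N)^{-2}\,Y\big\rangle-K\eta. \tag{2.9}
\]
Split cells if necessary to obtain \(K\) nonempty clusters, and call the result \(P\). Then \(\Pi_PS=S\), so the left side is at most \(\|\Pi_PY\|^2\).

For the right side, observe that for \(x\in[0,1]\),
\[
(1-x)\big(1+(1-\tfrac1t)x\big)-(1-\beta x)(1+2x)^2=\big(11+\tfrac5t\big)x^2+4\beta x^3\ge0 .
\]
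Multiply by \((1-x)/(1+2x)^2\) and let \(x\) range over the eigenvalues of \(N\). The matrix in inequality 2.9 then dominates \(Z(I-\beta N)=Z-\beta(Z-Z^2)\). Optimal K-means centers for \(\hat Y\) are 0-stable, so inequality 2.8 follows.

For the algorithm, let \(v=\langle Y,NY\rangle\). If \(v=0\), then \(Z_1Y=Y\), and any feasible refinement of \(Z_1\) suffices. Suppose \(v>0\). Inequality 2.8, applied to \(\hat Y\), bounds its optimal K-means cost by
\[
(1+\beta)\langle\hat Y,N\hat Y\rangle\le6v .
\]
Choose \(K\) initial centers by farthest-first traversal (Gonzalez, 1985), and let \(R\) be the largest distance from a row of \(\hat Y\) to these centers. If \(R>0\), there are \(K+1\) rows at mutual distance at least \(R\). Two of them share an optimal cluster, so \(R^2/2\le6v\). The initial cost is thus at most \(12nv\).

Now perform swaps that gain more than \(\eta=\epsilon v/K\) for as long as one exists. There are at most \(12nK/\epsilon\) such swaps, each chosen among \(Kn^t\) candidates. Inequality 2.9 gives the stated error. ∎

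**Step 3. Rounding in Both Modes.** Put \(\gamma_t=\beta+\frac12=\frac92+\frac1t\).

**Lemma 4.** *For every \((Z,W)\in\Omega\), there are feasible \(P,Q\) with*
\[
f(P,Q)\le g(Z,W)+\gamma_t\,\varphi(Z,W). \tag{2.10}
\]
*For fixed \(t\), a pair whose error is at most \(1+\epsilon\) times the right side can be found with a number of arithmetic operations and square roots polynomial in \(n\), \(m\), and \(1/\epsilon\).*

**Proof.** Write \(W=MM^T\) by Cholesky factorization, and apply lemma 3 to \(Z\) and \(XM\). Since \(W\preceq I\), we obtain \(P\) with
\[
\|\Pi_PXM\|^2\ge\langle ZX,XW\rangle-\beta\langle X,(Z-Z^2)X\rangle .
\]
Next apply lemma 3 to \(W\) and \(X^T\Pi_P\). Since \(\Pi_P\preceq I\), we obtain \(Q\) with
\[
\|\Pi_PX\Pi_Q\|^2\ge\|\Pi_PXM\|^2-\beta\langle X,X(W-W^2)\rangle .
\]
Combining these with equations 1.2 and 2.1 proves inequality 2.10. The algorithmic form of lemma 3, used with \(\epsilon/2\), adds at most \(\epsilon\sigma/2\le\epsilon g\). ∎

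We arrive at the continuous program
\[
\min\{F(Z,W):=g(Z,W)+\gamma\,\varphi(Z,W):\ (Z,W)\in\Omega\}. \tag{2.11}
\]

**Theorem 1.** *Let \(\gamma>\frac92+\frac1t\). For all \(X\), \(K\), and \(L\), the following hold:*

1. *The optimal value of problem 2.11 is \(f^*\).*
2. *The map \((Z,W)\mapsto ZXW\) sends its solution set onto the set of optimal fits \(PVQ^T\) of problem 1.1.*
3. *If any positive multiple of \(\operatorname{Tr}(Z-Z^2)+\operatorname{Tr}(W-W^2)\) is added to \(F\), the solutions are exactly the pairs \((\Pi_P,\Pi_Q)\) with \((P,Q)\) optimal for problem 1.1.*
4. *One has \(g\le F\le(1+2\gamma)g\) throughout \(\Omega\).*

**Proof.** Lemma 4 gives \(F\ge f^*+(\gamma-\gamma_t)\varphi\) on \(\Omega\). By equation 2.2, optimal partitions attain \(f^*\). This proves part 1 and shows that \(\varphi=0\) at every solution.

If \(\varphi=0\), then \((Z-Z^2)X=0\) and \(X(W-W^2)=0\). Hence \(ZX=Z_1X\) and \(XW=XW_1\), with \(Z_1,W_1\) as in lemma 1. The matrix \(ZXW=Z_1XW_1\) can therefore be written as \(PVQ^T\), after splitting clusters if necessary. At a solution, equation 2.1 gives
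\[
\|X-Z_1XW_1\|^2=\|X\|^2-\langle ZX,XW\rangle=g(Z,W)=f^* .
\]
Conversely, every optimal fit equals \(\Pi_PX\Pi_Q\) for an optimal pair. This proves part 2.

The term added in part 3 is nonnegative. It vanishes exactly when \(Z=Z_1\) and \(W=W_1\), and the traces then force \(K\) and \(L\) clusters. Part 4 follows from equation 2.1. ∎

## 3 DC Programming and DCA for the Equivalent Problem 2.11

### 3.1 Background on DC Programming and DCA.

Consider the minimization of \(G-H\) over a compact convex set, where \(G\) and \(H\) are convex and differentiable. DCA repeatedly replaces \(H\) by its tangent at the current point and solves the resulting convex problem. The objective does not increase along feasible iterates, and every limit point is critical (Pham Dinh & Le Thi, 1997).

### 3.2 DC Decomposition of Problem 2.11.

Since \(Z-Z^2=(I-Z)-(I-Z)^2\), we have \(F=G-H\) with the convex quadratic functions
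\[
G=g+\gamma\sigma,\qquad H(Z,W)=\gamma\|(I-Z)X\|^2+\gamma\|X(I-W)\|^2 .
\]

### 3.3 The DCA Scheme and Its Guarantee.

**Initialization:** Set \(Z^0=I\), \(W^0=I\), and \(\ell=0\). This point serves only to define the first tangent.

**Repeat**

- Compute the residuals \(R_1=(I-Z^\ell)X\) and \(R_2=X(I-W^\ell)\).
- Let \((Z^{\ell+1},W^{\ell+1})\) minimize \(G(Z,W)+2\gamma\langle R_1,ZX\rangle+2\gamma\langle R_2,XW\rangle\) over \(\Omega\).
- Set \(\ell\leftarrow\ell+1\).

**Until** a chosen stopping rule holds. Round the last iterate by lemma 4.

**Theorem 2.** *Let \(\gamma>\frac92+\frac1t\) and \(G_1=G(Z^1,W^1)\). For every \(\ell\ge1\),*
\[
\frac{G_1}{1+2\gamma}\le f^*\le F(Z^\ell,W^\ell)\le G_1\le(1+2\gamma)f^* .
\]
*The rounded block clustering has error at most \((1+\epsilon)F(Z^\ell,W^\ell)\).*

**Proof.** The initial residuals vanish, so \(G_1=\min_\Omega G\). At optimal partition matrices, equations 2.1 and 2.2 give \(G\le(1+2\gamma)f^*\). Since \(H\ge0\), we have \(F(Z^1,W^1)\le G_1\), and later iterations do not increase \(F\). The remaining assertions are theorem 1 and lemma 4. ∎

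**Remark 1.** The first iteration thus provides a lower bound on \(f^*\) that is accurate to a constant factor. If DCA is started instead from any given block clustering, \(F\) never exceeds the error of that clustering. Each iteration is a convex quadratic semidefinite program, which is considerably more expensive than the explicit projections of Le et al. (2013).

## 4 Lower Bound and Comparison with the Earlier Formulation

### 4.1 A Lower Bound on the Parameter.

**Proposition 1.** *If \(\gamma<1/2\), problem 2.11 is not exact in general, even when \(\Omega\) is replaced by the convex hull of the pairs of partition matrices.*

**Proof.** Take \(X=(-1,0,1)^T\), \(K=2\), and \(L=m=1\), so that \(f^*=1/2\). Let \(Z\) be the average of the two optimal partition matrices, and let \(W=1\). Then \(ZX=\frac34X\), \(g=\frac5{16}\), and \(\varphi=\frac38\). Hence \(F<1/2\) whenever \(\gamma<1/2\). ∎

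### 4.2 Sharp Thresholds in the Membership Variables.

Now let \(P\) and \(Q\) range over row-stochastic matrices. The objective of problem 1.1 has two natural extensions:
\[
f_1=\sum_{i,j,k,l}p_{ik}q_{jl}(x_{ij}-v_{kl})^2,\qquad f_2=\|X-PVQ^T\|^2 .
\]
They agree on binary memberships but not in general, and the DCA of Le et al. (2013) uses \(f_1\). Put \(\chi(P)=\sum_i(1-\max_kp_{ik})\) and
\[
\psi(P,Q)=\sqrt{2n}\sum_k\Big(1-\sum_ip_{ik}\Big)_+^2+\sqrt{2m}\sum_l\Big(1-\sum_jq_{jl}\Big)_+^2 .
\]
Their penalized objective has the form
\[
f_s+\lambda_1\chi(P)+\lambda_2\chi(Q)+\lambda_3\psi(P,Q), \tag{4.1}
\]
with \(\lambda_1=\lambda_2\) above the quantity 1.3. Let \(J=[\min x_{ij},\max x_{ij}]\), and let \(d\) be the length of \(J\).

**Proposition 2.** *Let \(\lambda_3>0\). Minimizing expression 4.1 gives the same optimal value and solutions as problem 1.1 in each of the following cases:*

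1. *\(s=1\), \(\lambda_1,\lambda_2>0\), and \(V\) ranges over any box containing \(J^{K\times L}\).*
2. *\(s=2\), \(\lambda_1>md^2\), \(\lambda_2>nd^2\), and \(V\in J^{K\times L}\).*

*Neither bound in case 2 can be multiplied by a constant smaller than 1.*

**Proof.** Case 1 is the classical vertex argument (compare Selim & Ismail, 1984). Draw the cluster of each row and column independently according to its memberships. Then \(f_1\) is the expected error of the resulting fit. Empty clusters can be filled by splitting others without changing the fit, so \(f_1\ge f^*\). Expression 4.1 can therefore equal \(f^*\) only if all penalties vanish. Every solution of problem 1.1 attains this value, because its prototypes are block means and lie in \(J\).

For case 2, \(f_1-f_2\) is the sum of the variances of the randomly fitted entries. Entry \((i,j)\) falls outside its most likely block with probability at most \((1-\max_kp_{ik})+(1-\max_lq_{jl})\). Thus
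\[
f_1-f_2\le d^2\big(m\chi(P)+n\chi(Q)\big),
\]
with equality at binary points, and case 1 applies.

For sharpness, let \(K=2\) and \(L=1\). Let \(X\) have \(N\) rows of zeros, \(N\) rows of ones, and one row with all entries \(1/2\). A cluster containing both a row of zeros and a row of ones costs at least \(m/2\), so \(f^*=mN/(4N+4)\).

Suppose \(\lambda_1=cm\) with \(0<c<1\), and set \(\epsilon=(1-c)/2\). Take \(V=(0,1)^T\), give the last row memberships \((1-\epsilon,\epsilon)\), and assign the other rows to their matching prototypes. Expression 4.1 equals
\[
m(\tfrac12-\epsilon)^2+cm\epsilon=m(\tfrac14-\epsilon^2),
\]
which is below \(f^*\) for large \(N\). Transposing \(X\) gives the assertion for \(\lambda_2\). ∎

The weight 1.3 is therefore unnecessary even in the original variables. However, \(f_1\) is nonconvex and its minimum is already \(f^*\), so removing the penalty leaves the full problem. The guarantees of theorem 2 come from the convexity of \(g\).

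## 5 Conclusion

Block clustering has an exact DC reformulation that lies everywhere within a constant factor of a tractable convex relaxation. For our penalty, any fixed parameter above 9/2 is sufficient on a set of polynomial size, and a parameter of at least 1/2 is necessary on any convex set containing the partitions. Closing this interval remains open. We have not tested the algorithm numerically, and retaining its guarantees with explicit iterations is a further question.

## Appendix: A Formulation without Auxiliary Variables

Let \(\Omega^\circ(n,K)\) consist of the symmetric positive semidefinite matrices with trace \(K\), unit row sums, and \(0\le z_{ij}\le z_{jj}\). This is the intersection of the linear and semidefinite K-means relaxations studied by Awasthi et al. (2015).

**Proposition 3.** *Theorem 1 holds on \(\Omega^\circ(n,K)\times\Omega^\circ(m,L)\) for every \(\gamma>61/6\).*

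**Proof.** The set contains the partition matrices, and the last two assertions of lemma 1 remain valid. It therefore suffices to prove inequality 2.8 with \(\beta=29/3\) for \(K\ge2\).

Take optimal K-means centers for a matrix \(Y\), and keep the notation of lemma 2. Inequality 2.5 now holds with \(\eta=0\) and any point in place of \(c_r\). Fix a cell \(T_k\). Choose \(h\ge0\) such that the numbers \(\pi_i=\min\{\delta_i,h\}\), \(i\in T_k\), sum to \(\lambda\), and let \(U=\{i\in T_k:\delta_i>h\}\).

For nonzero \(w\in[0,1]^n\), put
\[
\begin{aligned}
\omega_1&=\sum_iw_i,& v_1&=\sum_iw_i(y_i-s_k),& R&=\sum_iw_i\big(\|y_i-s_k\|^2-D_i\big),\\
\omega_2&=\sum_{i\in U}(1-w_i),& v_2&=\sum_{i\in U}(1-w_i)(y_i-s_k),& \Delta&=\sum_{i\in T_k\setminus U}(1-w_i)\delta_i .
\end{aligned}
\]
Also put \(\Gamma=\|v_1\|^2/\omega_1\) and \(\Psi=\sum_{i\in T_k}(1-w_i)\pi_i\). We claim that
\[
\Gamma\le\tfrac73R+3\Psi. \tag{A.1}
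\]

Inequality 2.5, applied at the two weighted means, gives \(\Gamma\le R+\lambda\) and \(\|v_2\|^2\le\omega_2\lambda\).

Next, move \(s_k\) by a vector \(c\). Send to it all of \(U\) and a fraction \(w_i\) of every other point, and send the remaining mass to the nearest unchanged centers. The cost increases by at most
\[
R+\Delta-2\langle c,v_1+v_2\rangle+(\omega_1+\omega_2)\|c\|^2 .
\]
This is nonnegative for all \(c\), so \(\|v_1+v_2\|^2\le(\omega_1+\omega_2)(R+\Delta)\).

Let \(\theta=\omega_2/(\omega_1+\omega_2)\). From \(\|v_1\|^2\le2\|v_1+v_2\|^2+2\|v_2\|^2\), we get \((1-\theta)\Gamma\le2(R+\Delta)+2\theta\lambda\). Adding \(\theta\Gamma\le\theta(R+\lambda)\) gives
\[
\Gamma\le(2+\theta)R+2\Delta+3\theta\lambda. \tag{A.2}
\]
Moreover,
\[
h(\omega_1+\omega_2)\ge h|U|+\sum_{i\in T_k\setminus U}w_i\delta_i=\lambda-\Delta,
\]
so \(\Psi=\Delta+h\omega_2\ge(1-\theta)\Delta+\theta\lambda\). If \(\theta\le1/3\), inequality A.2 now implies inequality A.1. If \(\theta>1/3\), then \(\Gamma\le R+\lambda\le R+3\Psi\). The claim is proved.

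For each \(j\in T_k\), apply inequality A.1 with \(w_i=z_{ij}/z_{jj}\). Multiply by \(z_{jj}\) and sum over \(j\) and \(k\). The terms \(\Gamma\) sum to \(\|ZY-S\|^2\), and the terms \(R\) sum to \(2\langle S,(I-Z)Y\rangle\). With \(\mu_k=\sum_{j\in T_k}z_{jj}\), the terms \(\Psi\) sum to
\[
\lambda\sum_k(\mu_k-1)+\sum_k\sum_{i\in T_k}\pi_i\sum_{j\notin T_k}z_{ij}\le2\langle S,(I-Z)Y\rangle,
\]
by \(\operatorname{Tr}Z=K\) and the calculation in equation 2.7. Therefore
\[
\|ZY-S\|^2\le\tfrac{32}3\langle S,(I-Z)Y\rangle .
\]

Use this inequality with \(\hat Y=(I+\frac{13}3N)^{-1}Y\) in place of \(Y\), where \(N=I-Z\). It becomes \(2\langle S,Y\rangle-\|S\|^2\ge\|Z\hat Y\|^2\). For \(x\in[0,1]\),
\[
\frac{1-x}{(1+\frac{13}3x)^2}\ge(1-x)\big(1-\tfrac{26}3x\big)\ge1-\tfrac{29}3x .
\]
Inequality 2.8 with \(\beta=29/3\) follows as in lemma 3. ∎
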